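# From GNN Inference Back to LTL$_f$: Polynomial-Time Extraction of Linearly Represented Formulae

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) can evaluate any formula of linear temporal logic on finite traces (LTL$_f$). This suggests learning a formula by training a network and then interpreting it, but interpretation can lose much of the network's accuracy. We show how to avoid this loss in polynomial time under one assumption: the truth value of every sub-formula of the target is a linear function of the bounded hidden state, with polynomially bounded coefficients and a sufficiently small inverse-polynomial error. The linear functions, the shape of the target and the rest of the hidden state are unknown and arbitrary.

After polynomially many counterexamples, our algorithm returns a formula equivalent to the target on traces of every length. From random traces with arbitrary label noise, it returns a formula whose accuracy is at least the target's minus an inverse polynomial. The output has polynomially many distinct sub-formulae. Its size, the number of examples and the tolerated error depend neither on the length of the traces nor on the size of the target. We also prove that this size bound fails without an inverse-polynomial bound on the error.

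## Introduction

We study how to turn a neural classifier of traces into an LTL$_f$ formula. Luo et al. (2022) proved that a GNN can evaluate any such formula, keeping the truth value of each sub-formula in a coordinate of its own. Their learner, `GLTLf`, trains a network on noisy data and then matches its parameters against logical operators. The extracted formulae were markedly less accurate than the networks, and the authors left this gap open.

There is little reason for training to put each sub-formula in a separate coordinate. Suppose only that each can be read from the hidden state by some *linear probe*. Three difficulties arise. First, the probes are unknown, and searching bottom-up for all readable formulae can produce exponentially many candidates. Second, the hidden state may also carry counters or parities, so the network as a whole may have no translation into LTL$_f$. Third, *until* looks arbitrarily far ahead. Unrolling the network into a circuit covers only bounded lengths and gives a formula that grows with the bound.

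In this paper we overcome all three. Let $L$ bound the hidden dimension, the number of atomic propositions and the norm of the probes. Assume that the probe error is at most $L^{-C}$, for an absolute constant $C$. We extract formulae with $\mathrm{poly}(L)$ distinct sub-formulae, with the following guarantees.

- Without labels, $\mathrm{poly}(L)$ updates suffice to learn one collection of formulae that reproduces all the unknown probes on the data (Theorem 1).
- After $\mathrm{poly}(L)$ counterexamples, the extracted formula is equivalent to the target on all traces (Theorem 2).
- Under any distribution and any label noise, polynomially many examples give accuracy at least the target's minus $1/L$ (Theorem 3).

The main idea is a small memory, definable in LTL$_f$, that retains the deciding position of *every* until formula with readable operands. It works without knowing the operands. A cutting-plane method then learns to read this memory, and it can certify its answers without finding a probe.

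The results are theoretical, and the polynomials have large degree. We do not show that training produces the required hidden states. The output may also be much larger than the target; Proposition 2 shows that this is unavoidable if one-way functions exist.

## Preliminaries

**Notation.** We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product of vectors or matrices, and $\|\cdot\|_2$ for its norm. The *weight* of a polynomial is the sum of the absolute values of its coefficients.

**Linear temporal logic.** A trace $\pi=s_0,s_1,\dots$ is a finite non-empty sequence of subsets of a set $\mathbb P$ of atomic propositions. Its *sub-traces* are the suffixes $\pi_j=s_j,s_{j+1},\dots$ with $j<|\pi|$. Formulae are built from $\top$, $\bot$ and $\mathbb P$ by $\neg,\wedge,\mathsf X,\mathsf U$, with the usual semantics (De Giacomo and Vardi 2013).

We write $\psi(\pi)\in\{0,1\}$ for the truth value. All maps on traces take the value zero on the empty sequence, so $(\mathsf X\psi)(\pi)=\psi(\pi_1)$. The *size* of $\phi$ is $|\mathsf{sub}(\phi)|$, its number of distinct sub-formulae. There are $2^{O(S\log(S+|\mathbb P|))}$ formulae of size at most $S$. The *accuracy* of a formula is the probability that its truth value equals the label, on a sample or under a distribution.

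**Convex optimization.** We use two results from Grötschel, Lovász, and Schrijver (1988, Sections 4.3 and 3.3).

**Fact 1.** *Let a compact convex set be given by a polynomial-time membership test, a ball that it contains and a ball that contains it. A rational point of the set that maximizes a given linear function up to additive error $\varepsilon$ can be found in deterministic time polynomial in the input length and $\log(1/\varepsilon)$.*

For an ellipsoid $E\subseteq\mathbb R^D$ with centre $\Theta$, let $\omega(E,v)=\max_{W\in E}\langle W-\Theta,v\rangle$.

**Fact 2.** *A* shallow cut *along a rational $v\ne0$ computes in polynomial time an ellipsoid containing*
$$\{W\in E:\langle W-\Theta,v\rangle\ge-\omega(E,v)/(D+1)\},$$
*of volume at most $e^{-1/\mathrm{poly}(D)}\,\mathrm{vol}(E)$. In a run of at most $t$ cuts from the origin-centred ball of integer radius $B$, all ellipsoids can be kept to $\mathrm{poly}(t,D,\log B)$ bits.*

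## Related Work

**Learning temporal formulae.** SAT- and MaxSAT-based learners (Neider and Gavran 2018; Camacho and McIlraith 2019; Gaglione et al. 2021) have no polynomial time bound. From labelled examples alone, even Boolean formulae are cryptographically hard to learn (Kearns and Valiant 1994).

**Interpreting networks as formulae.** Luo et al. (2022) and Walke et al. (2021) convert individual units into operators, which can change the classifier. Wan et al. (2024) identify special parameter settings that correspond to formulae. Ghosh and Neider (2020) obtain statistical guarantees for LTL explanations, without a polynomial time bound. To our knowledge, no published method extracts general LTL$_f$ formulae in polynomial time from states expressed in an unknown basis.

**Distillation.** The closest work is by Boix-Adserà (2024), who introduced distillation under a linear representation hypothesis. Our assumption adapts his. He extracts decision trees in polynomial time under the uniform distribution, and in time exponential in the depth under general distributions. He also asks about richer classes. Le and Weber (2026) extend his approach to GNNs, efficiently when the numbers of vertices and iterations are fixed and the decision trees are shallow. Our setting has unboundedly many vertices and unrestricted nesting. Even a distillation theorem for all Boolean circuits would, by unrolling, give only bounds that grow with the trace length.

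**Sources of our tools.** Lemma 1 is the standard determinant argument of online learning (Cesa-Bianchi, Conconi, and Gentile 2005). Our memory is an approximate version of move-to-front on ordered matroid bases (Brown 2000). Optimizing a guessed objective and cutting with the observed optimum comes from online inverse optimization (Gollapudi et al. 2021). The sign argument in Lemma 6 goes back to Chow (1961).

## Relationship between Hidden States and LTL$_f$

Fix an integer $L\ge\max(2,|\mathbb P|)$.

**Definition 1.** *An* encoder *is any map $h$ from traces to $[-1,1]^L$. It* represents $\phi$ with error $\varepsilon$ *on a set $\Pi$ of traces if every $\psi\in\mathsf{sub}(\phi)$ has a* probe *$w_\psi\in\mathbb R^L$ such that $\|w_\psi\|_1\le L$ and*
$$|\langle w_\psi,h(\rho)\rangle-\psi(\rho)|\le\varepsilon$$
*for every sub-trace $\rho$ of a trace in $\Pi$.*

Padding with zeros allows $L$ to be any common upper bound on the three quantities involved. The *hidden states* of $\pi$ are the vectors $h(\pi_j)$. In `GLTLf` they are the vertex features of the path graph. Our algorithms see hidden states, to $\mathrm{poly}(L)$ bits, and need no other access to the network.

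**Example 1.** List the truth values of all sub-formulae of $\phi$, the parity of $|\pi|$ and a discounted count of a proposition. Mix these coordinates by an unknown well-conditioned matrix, rescale, and add a small perturbation. For a suitable $L$, this encoder represents $\phi$, although none of its coordinates need be definable in LTL$_f$.

**Definition 2.** *A map from traces to bit strings of a fixed length has* cost at most $S$ *if each of its bits is the truth value of a member of one set of at most $S$ formulae closed under sub-formulae. A* decoder *is such a map with values in $[-1,1]^L$.*

Numbers are written in fixed-point binary, with zero as the all-zero string.

**Property 1.** *Each of the following operations adds to the cost only a polynomial in the number of bits involved:*

1. *applying a polynomial-time function to maps already defined;*
2. *passing from $g(\pi)$ to $g(\pi_1)$;*
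3. *forming the register $m$ with $m(\pi)=g(\pi)$ if $\chi(\pi)=1$ and $m(\pi)=m(\pi_1)$ otherwise, where $g$ and $\chi$ are already defined.*

*Proof.* For the first, use one sub-formula per gate of a Boolean circuit. For the second, apply $\mathsf X$ to each bit. For the third, bit $i$ of $m$ is $(\neg\chi)\,\mathsf U\,(\chi\wedge g_i)$. ∎

Our main result says that a small decoder can replace the encoder along all relevant probes.

**Theorem 1.** *There are an absolute constant $C$ and a deterministic algorithm that, given $L$, maintains a decoder $z$ of cost $\mathrm{poly}(L)$. Traces are presented one at a time, with their hidden states under an encoder $h$. On a trace $\pi$, the algorithm takes time $\mathrm{poly}(L,|\pi|)$ and either* updates *its state or leaves it unchanged and* certifies *$\pi$.*

1. *There are at most $\mathrm{poly}(L)$ updates in total.*
2. *Suppose $h$ represents $\phi$ with error $L^{-C}$ on the traces presented so far, including $\pi$. If $\pi$ is certified, then*
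$$|\langle w_\psi,z(\pi)\rangle-\psi(\pi)|\le\frac1{10L}\qquad\text{for every }\psi\in\mathsf{sub}(\phi).$$

The algorithm does not know $\phi$, so the second statement holds for all represented formulae at once.

**Parameters.** Let $\varepsilon$ be the power of two in $[2L^{-C},4L^{-C})$. Let $n$ be the number of monomials of degree at most 6 in $3L$ variables, and put
$$N=\lceil4n\log_2(2n/\varepsilon)\rceil,\qquad R=N+1,\qquad\Gamma=31L^6.$$
Let $n'$ be the number of monomials of degree at most 4 in $Rn+L$ variables, and put
$$D=Ln',\qquad\kappa=200R^2\varepsilon,\qquad\delta=10D\kappa.$$
The numbers $\Gamma,D,R$ are bounded by a fixed polynomial in $L$ and $\log(1/\varepsilon)$. We can therefore fix $C$ so that, for all $L\ge2$,
$$3000\,\Gamma DR^3\sqrt\varepsilon\le1.\tag{1}$$
Note that $N\ge n\ge L+L^2$.

For a list $Y=(y_1,\dots,y_r)$ of vectors, possibly empty, define
$$Z(Y)=\Big\{\sum_i\mu_iy_i+\varepsilon e:\ |\mu_i|\le1,\ \|e\|_\infty\le1\Big\}.$$
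Membership in $Z(Y)$ is decided by linear programming. Call $Y$ *independent* if $y_i\notin Z(y_1,\dots,y_{i-1})$ for every $i$.

**Lemma 1.** *An independent list in $[-1,1]^d$, where $d\le n$, has at most $N$ entries.*

*Proof.* Pad to dimension $n$. Let $G_i=[\varepsilon I,y_1,\dots,y_i]$ and $M_i=G_iG_i^\top$. Suppose $y_i^\top M_{i-1}^{-1}y_i\le1$. Then $\mu=G_{i-1}^\top M_{i-1}^{-1}y_i$ satisfies $\|\mu\|_2\le1$ and $G_{i-1}\mu=y_i$, contradicting independence. Hence
$$\det M_i=(1+y_i^\top M_{i-1}^{-1}y_i)\det M_{i-1}>2\det M_{i-1}.$$
For a list of length $r\ge1$, bounding the determinant by the trace gives $\det M_r\le(\varepsilon^2+r)^n$. Since $\det M_0=\varepsilon^{2n}$, the number $x=r/n$ satisfies
$$2^x\le2nx/\varepsilon^2\le4n\,2^{x/2}/\varepsilon^2.$$
Thus $x\le4\log_2(2n/\varepsilon)$. ∎

**Definition 3.** *Let $y$ map traces to $[-1,1]^n$. Its* memory *$m_1(\pi),\dots,m_R(\pi)$ is obtained from the list*
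$$y(\pi),\ m_1(\pi_1),\ \dots,\ m_R(\pi_1)\tag{2}$$
*by deleting the first redundant $m_l(\pi_1)$. Here* redundant *means that it lies in $Z(y(\pi),m_1(\pi_1),\dots,m_{l-1}(\pi_1))$.*

A redundant entry exists, since otherwise the $R>N$ old entries would be independent.

**Example 2.** If $y(\pi)$ is a one-hot code of $s_0$, the memory lists the states of $\pi$ in order of first occurrence, followed by zeros. This list decides every until formula with propositional operands.

The next lemma extends this to maps with exponentially many values. For $\gamma\in\mathbb R^n$, call a vector $v$ a *$\gamma$-stop* if $\langle\gamma,v\rangle\ge1/2$.

**Lemma 2.** *If $y$ has $\mathrm{poly}(L)$ bits, its memory adds $\mathrm{poly}(L)$ to its cost. Each memory entry at $\pi$ is zero or some $y(\pi_j)$.*

*Moreover, suppose $\|\gamma\|_1\le\Gamma$ and each $\langle\gamma,y(\pi_j)\rangle$ is within $12\varepsilon$ of $0$ or $1$. Then the memory at $\pi$ and the sequence $y(\pi_0),y(\pi_1),\dots$ have the same first $\gamma$-stop, or neither has one.*

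*Proof.* We have $m_1=y$. For $k\ge2$, the entry $m_k(\pi)$ equals $m_{k-1}(\pi_1)$ if no old entry of index below $k$ is redundant, and equals $m_k(\pi_1)$ otherwise. The condition involves only $y$ and entries of index below $k$. So Property 1 defines $m_2,\dots,m_R$ in turn as registers.

The claim about entries is immediate by induction on $|\pi|$. For the last claim, the same induction shows that (2) has the correct first stop, or correctly has none. At most $R$ entries precede that stop, and each has $|\langle\gamma,\cdot\rangle|\le12\varepsilon$. On the set $Z$ generated by these entries,
$$|\langle\gamma,\cdot\rangle|\le12R\varepsilon+\Gamma\varepsilon<1/2$$
by (1). Hence the first stop is not deleted. ∎

The memory copies vectors without altering them. This is why errors will not accumulate along a trace.

## Interpreting LTL$_f$ Formulae from Hidden States

We now prove Theorem 1. The decoder has $N$ rounds. Each round builds a memory from the previous round's output and reads it through $R+1$ *cells*.

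### Building the Decoder

Write $q(x)=(x,xx^\top)$. The algorithm keeps an independent list $Y$ of vectors $q(h(\rho))$, initially empty. It defines the compact convex set
$$H=\{(x,X)\in Z(Y):\ x\in[-1,1]^L,\ X=X^\top,\ X\succeq xx^\top\}.$$
Within the space of pairs with symmetric $X$, this set contains the ball of radius $\varepsilon/8$ around $(0,\frac\varepsilon2I)$. All its coordinates are bounded by $N+1$, so Fact 1 applies.

For each cell $(r,k)$, with $1\le r\le N$ and $1\le k\le R+1$, the algorithm keeps an ellipsoid $E_{r,k}\subseteq\mathbb R^{L\times n'}$ with centre $\Theta_{r,k}$. Initially it is the ball of radius $25R\Gamma L^4$ around zero.

Put $z_0=0$. Round $r$ defines the following maps on every trace $\rho$.

1. $y_r(\rho)$ lists the monomials of degree at most 6 in $z_{r-1}(\rho)$, $z_{r-1}(\rho_1)$ and the first state of $\rho$, written as $L$ bits.
2. $m_{r,1},\dots,m_{r,R}$ is the memory of $y_r$.
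3. Starting from $x_{r,0}=0$, for $k=1,\dots,R+1$:
   - $f_{r,k}(\rho)$ lists the monomials of degree at most 4 in the memory at $\rho$ and $x_{r,k-1}(\rho)$;
   - $x_{r,k}(\rho)$ is obtained by maximizing $\langle x,\Theta_{r,k}f_{r,k}(\rho)\rangle$ over $(x,X)\in H$ up to error $\varepsilon$, and rounding $x$ towards zero to $b$ binary places.
4. $z_r=x_{r,R+1}$.

The decoder is $z=z_N$.

To choose $b$, let $t=\mathrm{poly}(L)$ be a number of cuts that, by Fact 2, brings the initial volume below that of a ball of radius $\kappa/(2\sqrt D)$. During $t$ cuts, a centre has $\mathrm{poly}(L)$ bits, independently of $b$. Take $b=\mathrm{poly}(L)$ so that $L2^{-b}\le\varepsilon/2$ and rounding changes each objective by at most $\varepsilon$.

We also round the hidden states to $b$ places, and from now on $h$ denotes the rounded encoder. A probe error of $L^{-C}$ becomes at most $\varepsilon$.

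### Training the Decoder

> **Algorithm 1: Certify or update**
>
> **Input:** a trace $\pi$ and its hidden states.
>
> 1. If $q(h(\rho))\notin Z(Y)$ for some sub-trace $\rho$, append one such vector to $Y$ and **return** "update".
> 2. For each cell $(r,k)$ in lexicographic order, and within it for each sub-trace $\rho$:
>    - let $v=(h(\rho)-x_{r,k}(\rho))\,f_{r,k}(\rho)^\top$;
>    - if $\omega(E_{r,k},v)\le2(D+1)\kappa$, the test *passes*;
>    - otherwise cut $E_{r,k}$ along $v$ and **return** "update".
> 3. **Return** "certified".

**Lemma 3.** *If a test passes, then $\langle W,v\rangle\le(2D+3)\kappa$ for all $W\in E_{r,k}$. If it fails, the cut keeps every $W\in E_{r,k}$ with $\langle W,v\rangle\ge-\kappa$. There are at most $\mathrm{poly}(L)$ updates.*

*Proof.* Consider a cell that has received fewer than $t$ cuts. After step 1, $q(h(\rho))\in H$, so $h(\rho)$ competes in the maximization defining $x_{r,k}(\rho)$. Hence
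$$\langle\Theta_{r,k},v\rangle\le2\varepsilon\le\kappa.$$
This gives the first claim. If the test fails and $\langle W,v\rangle\ge-\kappa$, then
$$\langle W-\Theta_{r,k},v\rangle\ge-2\kappa>-\omega(E_{r,k},v)/(D+1),$$
which gives the second.

Since $\|v\|_2\le2\sqrt D$, every cut keeps the ball of radius $\kappa/(2\sqrt D)$ around zero. So no cell ever receives $t$ cuts. By Lemma 1, step 1 causes at most $N$ updates. ∎

Thus the choice of $b$ is always adequate. The decoder uses polynomially many operations from Property 1, each on $\mathrm{poly}(L)$ bits. It has cost $\mathrm{poly}(L)$, and its formulae can be written down in polynomial time. Algorithm 1 runs in time $\mathrm{poly}(L,|\pi|)$.

### Correctness of the Certificates

Fix $\phi$ and its probes as in Theorem 1(2). They are used only in the analysis.

**Lemma 4.** *For every probe $w$ and every cell output $x$, we have $\langle w,x\rangle\in[-5N\varepsilon,1+5N\varepsilon]$.*

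*Proof.* The linear function $w^\top Xw-\langle w,x\rangle$ of $(x,X)$ has weight at most $2L^2$. Its absolute value is at most $2\varepsilon$ on each member of $Y$. On $Z(Y)$ it is therefore at most $(2N+2L^2)\varepsilon\le4N\varepsilon$.

On $H$, the condition $X\succeq xx^\top$ now gives $\langle w,x\rangle^2-\langle w,x\rangle\le4N\varepsilon$. So $\langle w,x\rangle\in[-4N\varepsilon,1+4N\varepsilon]$. Rounding adds at most $\varepsilon$. ∎

We correct errors with the polynomial $\mathsf{sh}(s)=3s^2-2s^3$. It maps $[-\frac12,\frac32]$ into $[0,1]$, and for $u\in\{0,1\}$,
$$|s-u|\le\sqrt\varepsilon\ \Longrightarrow\ |\mathsf{sh}(s)-u|\le4\varepsilon.\tag{3}$$

Give each sub-formula $\psi$ an *answer* $a_\psi$ and a *stopping condition* $c_\psi$. For $\psi=\psi'\,\mathsf U\,\psi''$, let $a_\psi=\psi''$ and $c_\psi=\psi''\vee\neg\psi'$. Otherwise let $a_\psi=\psi$ and $c_\psi=\top$. Then $a_\psi\le c_\psi$, and
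$$\psi(\rho)=a_\psi(\rho_j)\text{ for the least }j\text{ with }c_\psi(\rho_j)=1,\quad\psi(\rho)=0\text{ if there is none.}\tag{4}$$
Say that $z_r$ *reads* $\psi$ on $\pi$ if $|\langle w_\psi,z_r(\rho)\rangle-\psi(\rho)|\le\sqrt\varepsilon$ for all sub-traces $\rho$ of $\pi$.

**Lemma 5.** *For each $\psi\in\mathsf{sub}(\phi)$ there are $\alpha,\gamma\in\mathbb R^n$ of $\ell_1$-norm at most $\Gamma$, depending only on $\psi$ and the probes, with the following property. If $z_{r-1}$ reads the operands of $\psi$ on $\pi$, then on every sub-trace $\rho$,*
$$|\langle\alpha,y_r(\rho)\rangle-a_\psi(\rho)|\le12\varepsilon,\qquad|\langle\gamma,y_r(\rho)\rangle-c_\psi(\rho)|\le12\varepsilon.$$

*Proof.* Put $\sigma'=\mathsf{sh}(\langle w_{\psi'},z_{r-1}(\rho)\rangle)$ and define $\sigma''$ likewise. Take the coefficient vectors of these polynomials:

| $\psi$ | polynomial for $\alpha$ | polynomial for $\gamma$ |
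|---|---|---|
| $p$, $\top$, $\bot$ | the bit $p$, $1$, $0$ | $1$ |
| $\neg\psi'$ | $1-\sigma'$ | $1$ |
| $\psi'\wedge\psi''$ | $\sigma'\sigma''$ | $1$ |
| $\mathsf X\psi'$ | $\mathsf{sh}(\langle w_{\psi'},z_{r-1}(\rho_1)\rangle)$ | $1$ |
| $\psi'\,\mathsf U\,\psi''$ | $\sigma''$ | $1-\sigma'(1-\sigma'')$ |

The polynomials $\sigma'$ and $\sigma''$ have weight at most $5L^3$. So every entry has degree at most 6 and weight at most $\Gamma$. By (3), each factor errs by at most $4\varepsilon$, and a product of two errs by at most $12\varepsilon$. ∎

**Selecting sub-formulae.** List $\mathsf{sub}(\phi)$ with operands before the formulae that use them. Select $\psi$ if $w_\psi/L$ lies outside the set $Z$ generated by the scaled probes selected earlier. By Lemma 1, this selects at most $N$ formulae $\psi_1,\psi_2,\dots$. Write $w_i,\alpha_i,\gamma_i$ for the vectors of $\psi_i$. Below, $i$ ranges over selected indices.

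Each probe has the form $w_\psi=\sum_i\mu_iw_i+L\varepsilon e$, with $|\mu_i|\le1$ and $\|e\|_\infty\le1$. The sum is over selected formulae listed no later than $\psi$. If $|\langle w_i,z_r(\rho)-h(\rho)\rangle|\le\delta$ for all these $i$, then by (1),
$$|\langle w_\psi,z_r(\rho)\rangle-\psi(\rho)|\le N\delta+2L^2\varepsilon+\varepsilon\le\sqrt\varepsilon.\tag{5}$$

**The invariant.** For variables $m_1,\dots,m_R\in\mathbb R^n$, put $A_l=\langle\alpha_i,m_l\rangle$ and $C_l=\langle\gamma_i,m_l\rangle$. Add a final virtual stop by setting $A_{R+1}=0$ and $C_{R+1}=1$. Let $\theta_{i,k}\in\mathbb R^{n'}$ be the coefficient vector of
$$2\Big(\sum_{l<k}C_l\Big)\big(2\,\mathsf{sh}(\langle w_i,x\rangle)-1\big)+2A_k-C_k.\tag{6}$$
Intuitively, the sign of (6) repeats the previous cell's answer if a stop has been seen. Otherwise it gives the answer at entry $k$, if that entry is a stop.

This polynomial has degree at most 4 and weight at most $25R\Gamma L^3$. Hence the following invariant holds initially:
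$$w_i\theta_{i,k}^\top\in E_{r,k}\qquad\text{for all cells }(r,k)\text{ and all }i\le r.\tag{7}$$

**Lemma 6.** *Suppose (7) holds when $\pi$ is presented, and Algorithm 1 reaches the test of cell $(r,k)$ at $\rho$. For every $i\le r$:*

*(a) $\langle w_i\theta_{i,k}^\top,v\rangle\ge-\kappa$.*

*(b) Suppose the test passes, and either $k=R+1$ or one of $m_{r,1}(\rho),\dots,m_{r,k}(\rho)$ is a $\gamma_i$-stop. Then $|\langle w_i,x_{r,k}(\rho)-h(\rho)\rangle|\le\delta$.*

*Proof.* We use induction over the cells. All earlier cells have passed on all sub-traces of $\pi$.

The operands of $\psi_i$ precede it, so (5) for them involves only indices below $i$. By (b) for cell $(r-1,R+1)$, the map $z_{r-1}$ reads these operands. For $r=1$, the premise of (5) is empty and the same conclusion holds. Hence Lemma 5 applies to $\psi_i$, and Lemma 2 applies to $\gamma_i$.

Evaluate $A_l$ and $C_l$ on the memory at $\rho$. They are within $12\varepsilon$ of bits $a_l\le c_l$. Let $k^*\le R+1$ be the least index with $c_{k^*}=1$, and put $u=\psi_i(\rho)$. Lemma 2 and (4) give $a_{k^*}=u$.

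Let $s=\sum_{l<k}c_l$ and $\sigma=\mathsf{sh}(\langle w_i,x_{r,k-1}(\rho)\rangle)$. We have $\sigma\in[0,1]$, by Lemma 4 or because $x_{r,0}=0$. If $s\ge1$, then (b) for cell $(r,k-1)$ gives
$$|\langle w_i,x_{r,k-1}(\rho)\rangle-u|\le\delta+\varepsilon\le\sqrt\varepsilon,$$
so $|\sigma-u|\le4\varepsilon$. Whether or not $s=0$, the value of (6) is therefore within $24R\varepsilon+16R\varepsilon+36\varepsilon\le76R\varepsilon$ of
$$2s(2u-1)+2a_k-c_k.$$
Multiply this integer by $2u-1$. The result is $0$ for $k<k^*$, is $1$ for $k=k^*$, and lies in $[1,2R+1]$ for $k>k^*$. So the number $\lambda=(2u-1)\langle\theta_{i,k},f_{r,k}(\rho)\rangle$ satisfies
$$-76R\varepsilon\le\lambda\le4R,\qquad\text{and }\lambda\ge\tfrac12\text{ if }k\ge k^*.$$

Put $G=(2u-1)\langle w_i,h(\rho)-x_{r,k}(\rho)\rangle$. Lemma 4 gives $-6N\varepsilon\le G\le2$. Hence
$$\langle w_i\theta_{i,k}^\top,v\rangle=G\lambda\ge-\max(24NR\varepsilon,\,152R\varepsilon)\ge-\kappa.$$
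This proves (a).

In case (b) we have $k\ge k^*$. By (7) and Lemma 3, $G\lambda\le(2D+3)\kappa$. Thus $-6N\varepsilon\le G\le(4D+6)\kappa$, and $|G|\le\delta$. ∎

*Proof of Theorem 1.* The bounds on cost, time and updates were proved above. Appending to $Y$ changes no ellipsoid, and cuts preserve (7) by Lemmas 3 and 6(a). So (7) always holds.

If $\pi$ is certified, Lemma 6(b) for cell $(N,R+1)$ supplies the premise of (5) for every sub-formula. Finally, $\sqrt\varepsilon\le1/(10L)$ by (1). ∎

## Result Analysis

**Noise-free data.** In exact learning, the learner proposes a formula. Unless it is equivalent to the target, the learner receives an arbitrary trace on which the two differ. Here it also receives the hidden states of that trace.

**Theorem 2.** *Suppose $h$ represents $\phi$ with error $L^{-C}$ on all traces. A deterministic learner finds a formula of size $\mathrm{poly}(L)$ equivalent to $\phi$, using at most $\mathrm{poly}(L)$ counterexamples. Its time is polynomial in $L$ and the length of the longest counterexample.*

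*Proof.* Keep a vector $p\in\mathbb R^{L+1}$, initially zero. Propose the formula expressing $\langle p,(z(\pi),1)\rangle>0$, and pass each counterexample $\pi$ to Algorithm 1. If $\pi$ is certified, add $(2\phi(\pi)-1)(z(\pi),1)$ to $p$.

Let $p^*=(w_\phi,-\frac12)$. By Theorem 1, each addition raises $\langle p,p^*\rangle$ by at least $1/4$, whichever decoder is current. Since $\pi$ was misclassified, it raises $\|p\|_2^2$ by at most $L+1$. As in the perceptron bound (Novikoff 1962), the Cauchy–Schwarz inequality allows at most $16(L+1)(L^2+1)$ additions. Every other counterexample causes an update. The vector $p$ keeps $\mathrm{poly}(L)$ bits, so each proposal has size $\mathrm{poly}(L)$. ∎

In particular, every formula represented in this way, however large, has an equivalent formula of size $\mathrm{poly}(L)$. This is an effective converse to the construction of Luo et al. (2022).

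**Noisy data.** The next theorem assumes nothing about the labels. They may be corrupted observations or the predictions of a fixed network.

**Theorem 3.** *Fix a distribution on labelled traces, a formula $\phi$ and $\xi\in(0,1)$. With probability at least $1-\xi$, a sample $\Pi$ of $\mathrm{poly}(L)\log(2/\xi)$ independent examples has the following property.*

*Given $\Pi$ and the hidden states of any encoder that represents $\phi$ with error $L^{-C}$ on $\Pi$, a deterministic algorithm outputs a formula of size $\mathrm{poly}(L)$ whose accuracy under the distribution is at least that of $\phi$ minus $1/L$. Its time is polynomial in $L$ and the total length of $\Pi$.*

The encoder may therefore have been trained on $\Pi$ itself.

*Proof.* Cycle through $\Pi$ until a full pass causes no update. This takes $\mathrm{poly}(L)$ passes, after which one decoder is certified on all of $\Pi$.

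We now use $\ell_1$ regression, following Kalai et al. (2008). Minimize the sample mean of $|\langle p,z(\pi)\rangle-\mathsf{lab}(\pi)|$ over $\|p\|_1\le L$ by linear programming, where $\mathsf{lab}(\pi)\in\{0,1\}$ is the label. Round $p$ to $O(\log L)$ binary places, changing each prediction by at most $1/(10L)$. Since $w_\phi$ is feasible, the resulting mean is at most the sample error of $\phi$ plus $1/(5L)$.

For a uniform threshold $\vartheta\in[0,1]$, the rule $\langle p,z(\pi)\rangle>\vartheta$ errs on an example with probability at most $|\langle p,z(\pi)\rangle-\mathsf{lab}(\pi)|$. So some threshold has sample error at most that mean. It suffices to try $0$ and the sample predictions. Property 1 turns the best rule into a formula of size at most $S=\mathrm{poly}(L)$.

The bound $S$ does not depend on the sample. Apply Hoeffding's inequality and a union bound to $\phi$ and all formulae of size at most $S$. With the stated sample size and probability, all their sample accuracies are within $1/(3L)$ of their true accuracies. The total loss is at most $1/(5L)+2/(3L)<1/L$. ∎

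**Necessity of accurate probes.** The exponent $C$ in Theorem 2 cannot be replaced by any constant below $1/2$, even with unlimited time.

**Proposition 1.** *Fix $0<c<1/2$. For all large $L$, some encoder represents with error $L^{-c}$, on all traces, a formula whose equivalent formulae all have size $2^{L^{\Omega(1)}}$.*

*Proof.* Take $k=\lfloor L^{(1/2-c)/3}\rfloor$ atomic propositions. By counting, some Boolean function of the first state requires size $2^{\Omega(k)}$. List its satisfying states. Let $\phi$ be the left-nested disjunction of their descriptions, each a left-nested conjunction of literals in a fixed variable order.

Consider three kinds of *basic sets* of states:

- the sets defined by one literal;
- the sets defined by fixing a non-empty prefix of the variables;
- the aligned blocks of length $2^j$, for $0\le j\le k$, in the list of satisfying states.

There are $2^{O(k)}$ basic sets, and each state lies in at most $3k+1$ of them. Every sub-formula defines a disjoint union of at most $k+1$ basic sets, or the complement of one.

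A random choice gives vectors $e_B\in\{\pm1\}^{L-1}$, one per basic set, whose pairwise inner products are $O(\sqrt{kL})$ in absolute value. Put
$$h(\pi)=\Big(1,\ \frac1{3k+1}\sum_{B\ni s_0}e_B\Big).$$
The probe $(0,\frac{3k+1}{L-1}e_B)$ reads $B$ with error $O(k^{3/2}/\sqrt L)$. Sums and complements give probes for all sub-formulae, with norm $O(k^2)\le L$ and error $O(k^{5/2}/\sqrt L)\le L^{-c}$. ∎

**Size of the output.** One might hope for a size bound in terms of the target alone. A standard pseudorandomness argument rules this out for sample-based extraction.

**Proposition 2.** *Assume one-way functions exist, and fix $c\ge1$. Consider samples labelled by a formula of size $s$ and given with hidden states that represent it with error $0$ on the sample. No polynomial-time algorithm always outputs a consistent formula of size at most $s^cL^{1-1/c}$.*

*Proof.* There are pseudorandom functions on $k$ bits with circuits, and hence formulae, of size $s\le\mathrm{poly}(k)$ (Goldreich, Goldwasser, and Micali 1986; Håstad et al. 1999). Choose $L=\mathrm{poly}(k)$, with $L\ge k$, so that $s^c\le L^{1/(2c)}$.

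Take $L$ distinct one-state traces, and give them the $L$ unit vectors as hidden states. Every formula is represented exactly on this sample. With pseudorandom labels, the algorithm would return a consistent formula of size at most $L^{1-1/(2c)}$. There are only $2^{o(L)}$ such formulae, so with truly random labels one exists with probability $2^{-\Omega(L)}$. This distinguishes the two cases. ∎

## Conclusions and Future Work

If a network linearly represents the sub-formulae of an LTL$_f$ formula, with bounded probes and sufficiently small inverse-polynomial error, then the formula's behaviour can be recovered in polynomial time. Recovery is exact from counterexamples and nearly lossless from noisy examples. It needs no particular architecture, no alignment of neurons with operators and no bound on trace length.

It remains open when training produces such representations, and what the best exponent for the probe error is. Another open question is which natural conditions allow recovery of a formula as short as the target.
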